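\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\US}{\hat\alpha_{\mathrm{US}}}
\newcommand{\USe}{\hat\alpha_{\mathrm{US}}^{\mathrm{ext}}}
\newcommand{\DC}{\hat\alpha_{\mathrm{DC}}}
\newcommand{\DCe}{\hat\alpha_{\mathrm{DC}}^{\mathrm{ext}}}
\newcommand{\CC}{\hat\alpha_{\mathrm{CC}}}
\newcommand{\AC}{\hat\alpha_{\mathrm{AC}}}
\newcommand{\CS}{\hat\alpha_{\mathrm{CS}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\title{Unbiased Sweep for Binary Quantification Learning\\ with Unknown Class Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantifier estimates the share of positives in an unlabelled data set. Kloos et al.\ proved that their quantifier Continuous Sweep is unbiased, and derived its variance, when the score distributions of both classes are known. We introduce Unbiased Sweep, which only requires the two distributions to differ. With $m$ training scores per class and Kolmogorov distance $\Delta$ between the classes, its bias is $O(e^{-cm\Delta^2})$. An extended version is exactly unbiased and asks for further training data with probability $O(e^{-cm\Delta^2})$. Both exponents have the best possible order. For prevalences away from $0$ and $1$, the variance equals the efficiency bound up to $O(\cR/N+N^{-2})$, where $N$ is the smallest sample size and $\cR$ is the excess Brier score of any chosen learner of class probabilities. Conversely, every nearly unbiased quantifier with small excess variance can be turned into a learner with correspondingly small excess Brier score. For monotone likelihood ratios, the optimal excess variance is therefore of exact order $N^{-5/3}$, and Unbiased Sweep attains it.
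\end{abstract}

\section{Introduction}

In quantification learning, labelled training data are used to estimate how many observations of an unlabelled test set belong to each class \cite{gonzalez}. A manufacturer, for example, may want to know which fraction of a shipment is defective, while an automatic inspection only provides a noisy score for each item. Counting the items with a high score gives a biased answer, because false positives and false negatives rarely cancel. The count can be corrected under \emph{prior probability shift}, which means that the scores of each class have the same distribution in the training and the test data.

The quantifiers of the group \emph{Classify, Count, and Correct} make this correction explicitly. Adjusted Count corrects the count at one threshold, and Median Sweep takes the median over many thresholds \cite{forman}. Kloos, Karch, Meertens, Scholtus and de Rooij \cite{cs} introduced Continuous Sweep, which averages over an interval of thresholds. Their main result is that it is unbiased and has an explicit variance \cite[Theorems 1 and 2]{cs}. This result assumes that the true and false positive rates are known, and its extension to estimated rates is the first open direction in their discussion.

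Much is known about the first-order variance of other quantifiers. For known class distributions, unbiased linear estimators and their optimal choice go back to Hannan and Robbins \cite{hannan} and Boes \cite{boes}. Tasche \cite{tasche} expressed the Cram\'er--Rao bound through the Brier score. For unknown distributions, Hall and Titterington \cite{hall} studied efficient nonparametric estimation. Vaz, Izbicki and Stern \cite{vaz} proved the minimax rate and a central limit theorem for ratio estimators. Chow \cite{chow} derived the semiparametric efficiency bound for any number of classes, constructed a sample-splitting quantifier that attains it, and analysed its first- and second-order error terms; see also \cite{tian}. We do not claim first-order efficiency as new. To our knowledge, however, this literature leaves two questions open: how much of the unbiasedness survives when the distributions are estimated, and how much variance beyond the efficiency bound is then unavoidable.

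We answer both questions with a new quantifier, Unbiased Sweep. For every pair of different class distributions, its bias is exponentially small, and a rarely needed request for more training data makes it exactly zero (Theorem~\ref{thm:bias}). Neither exponent can be improved in order (Theorem~\ref{thm:lowbias}). Its variance exceeds the efficiency bound by a term governed by the excess Brier score of a probability learner (Theorem~\ref{thm:var}). Such a term is necessary for every nearly unbiased quantifier (Theorem~\ref{thm:converse}). At second order, unbiased quantification is thus exactly as hard as learning class probabilities. Even for known normal distributions, Unbiased Sweep has a smaller variance than Continuous Sweep in large test sets (Corollary~\ref{cor:known}).

Several of our tools are borrowed. Estimating a polynomial approximation without bias is a standard device in functional estimation \cite{lepski}. Random truncation of a series comes from the Monte Carlo literature \cite{rhee}, where it has been applied to reciprocal means \cite{moka,chopin}. Fitting nuisance quantities on separate folds follows \cite{schick,newey}. A link between second-order efficiency and nonparametric risk was established for a Gaussian shift model in \cite{dalalyan}.

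Section~2 fixes the notation and reviews the earlier quantifiers. Section~3 constructs Unbiased Sweep, derives its bias and variance, and proves their optimality. Section~4 applies the results in three settings, and Section~5 discusses their limits.

\section{Previous Work in Sweep Quantifiers}

Each observation has a real score, produced by a classifier that is fixed or fitted on separate data. Positive scores have distribution $F^+$ and negative scores have distribution $F^-$. The training set contains $m^+$ positives and $m^-$ negatives. As in \cite{cs}, the $n$ test labels are fixed and unknown, and the prevalence $\alpha$ is the fraction of them that is positive. All scores are independent. We put
\[
m=\min(m^+,m^-),\qquad N=\min(n,m),
\]
and assume $N\ge9$.

The true and false positive rates are $F^\pm(\theta)=P(\text{score}\ge\theta\mid y=\pm1)$. We write
\[
d(\theta)=F^+(\theta)-F^-(\theta),\qquad \Delta=\sup_\theta|d(\theta)|.
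\]
Our only standing assumption on the distributions is $\Delta>0$, that is, $F^+\neq F^-$. For functions of the score, $F^\pm[h]$ and $\sigma_\pm(h,h')$ denote expectation and covariance under $F^\pm$. Furthermore, $d[h]=F^+[h]-F^-[h]$ and $\|h\|^2=(F^+[h^2]+F^-[h^2])/2$. The densities $f^\pm$, and their integrals, are taken with respect to $F^++F^-$. The positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise.

Classify and Count, $\CC(\theta)$, is the fraction of test scores that are at least $\theta$. For known rates, Adjusted Count and Continuous Sweep are
\[
\AC(\theta)=\frac{\CC(\theta)-F^-(\theta)}{d(\theta)},\qquad
\CS=\frac1{\theta_r-\theta_l}\int_{\theta_l}^{\theta_r}\AC(\theta)\,d\theta,
\]
where $[\theta_l,\theta_r]$ is the interval on which $d(\theta)$ is at least a cut-off $p^\Delta$. Up to an additive constant, $\CS$ is the test-set mean of
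\[
h_{\mathrm{CS}}(x)=\frac1{\theta_r-\theta_l}\int_{\theta_l}^{\theta_r}\frac{\I\{x\ge\theta\}}{d(\theta)}\,d\theta,
\qquad d[h_{\mathrm{CS}}]=1.
\]
Other weightings of the thresholds give other functions $h$ with $d[h]=1$. Define
\[
a=\frac\alpha n+\frac{\alpha^2}{m^+},\qquad b=\frac{1-\alpha}n+\frac{(1-\alpha)^2}{m^-},\qquad
v(h,h')=a\,\sigma_+(h,h')+b\,\sigma_-(h,h'),
\]
and $v(h)=v(h,h)$. This is the first-order variance of the ratio estimator based on $h$ \cite{vaz}, written for fixed test labels. We write $v_\infty$ for the case $m^\pm=\infty$. The two theorems of \cite{cs} then read $E[\CS]=\alpha$ and $V[\CS]=v_\infty(h_{\mathrm{CS}})$.

Our benchmark is the efficiency bound $v^*=\inf\{v(h):d[h]=1\}$. To describe it, let
\[
\eta=\frac{f^+}{f^++f^-},\qquad \beta=\frac a{a+b},\qquad
\phi(\beta,u)=\frac{\beta u}{\beta u+(1-\beta)(1-u)},
\]
with $0/0=0$. Thus $\eta$ is the probability of the positive class in a balanced population, and $\phi(\beta,\eta)$ is that probability under the prior $\beta$. The following lemma is a version of the classical optimality calculation \cite{boes,tasche,chow}.

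\begin{lemma}\label{lem:opt}
Let $0<\alpha<1$, $g^*=\phi(\beta,\eta)$ and $d^*=d[g^*]$. Then $4\beta(1-\beta)\Delta^2\le d^*\le1$, the infimum $v^*$ is attained at $h^*=g^*/d^*$, and
\begin{equation}\label{eq:vstar}
v^*=\left(\int\frac{(f^+-f^-)^2}{af^++bf^-}\right)^{-1}-\frac{ab}{a+b}.
\end{equation}
With $h^*_\pm=h^*-F^\pm[h^*]$, we have
\begin{equation}\label{eq:normal}
af^+h^*_++bf^-h^*_-=v^*(f^+-f^-),\qquad\text{and hence}\qquad v(h^*,h)=v^*d[h]
\end{equation}
for all square-integrable $h$. In particular, $v(h)=v^*+v(h-h^*)$ if $d[h]=1$.
\end{lemma}

\begin{proof}
Let $f_\beta=\beta f^++(1-\beta)f^-$. Then $f_\beta(g^*-\beta)=\beta(1-\beta)(f^+-f^-)$, so that
\[
d^*=\beta(1-\beta)\int (f^+-f^-)^2/f_\beta .
\]
By Cauchy--Schwarz, the integral is at least $(\int|f^+-f^-|)^2\ge4\Delta^2$. Also $d^*\le1$, because $0\le g^*\le1$. Since $F^+[g^*]=\beta+(1-\beta)d^*$ and $F^-[g^*]=\beta-\beta d^*$,
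\[
\beta f^+(g^*-F^+[g^*])+(1-\beta)f^-(g^*-F^-[g^*])=\beta(1-\beta)(1-d^*)(f^+-f^-).
\]
Multiplying by $(a+b)/d^*$ gives Eq.~\eqref{eq:normal}, with the right-hand side of Eq.~\eqref{eq:vstar} in place of $v^*$. For $d[h]=1$ it follows that $v(h^*,h-h^*)=0$, so this number is indeed the minimum.
\end{proof}

A \emph{learner} maps $k$ independent labelled scores from the balanced population to a function $\hat\eta:\mathbb R\to[0,1]$. Its \emph{excess Brier score} is
\[
\cR_k=E\|\hat\eta-\eta\|^2 .
\]

We use two standard inequalities. An empirical rate based on $k$ scores deviates from the true rate by more than $t$, at some threshold, with probability at most $2e^{-2kt^2}$ (the DKW inequality \cite{massart}). The same bound holds for the deviation of a mean of $k$ variables in $[0,1]$ that are independent or sampled without replacement (Hoeffding's inequality \cite{hoeffding}).

\section{Unbiased Sweep}

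We construct the quantifier in Section 3.1, derive its bias and variance in Section 3.2, and prove the matching lower bounds in Section 3.3.

\subsection{Constructing the Unbiased Sweep Quantifier from Continuous Sweep}

Three features of Continuous Sweep cause bias or extra variance when the rates are estimated:
\begin{enumerate}
\item it divides by an estimate of $d(\theta)$;
\item it gives all retained thresholds the same weight;
\item it uses the same data to select the thresholds and to correct the counts.
\end{enumerate}
We change these in turn. A \emph{pair} $(X^+,X^-)$ consists of one training score from each class. A \emph{batch} with block size $\ell$ consists of three disjoint blocks of $\ell$ pairs.

\paragraph{Replacing the division.}
Take a batch and a set of test scores. Let $J=\lfloor\ell/12\rfloor$ and define the polynomials
\[
\omega(z)=(1-z^2)^J,\qquad r(z)=z\sum_{i=0}^{J-1}(1-z^2)^i,\qquad\text{so that}\qquad z\,r(z)=1-\omega(z).
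\]
On the first block, choose a threshold $\tilde\theta$ that maximizes the absolute difference of the two empirical rates, and call this maximum $\tilde\Delta$. On the second block, put $D_i=\I\{X_i^+\ge\tilde\theta\}-\I\{X_i^-\ge\tilde\theta\}$. Let $u_k(D)$ be the average of $\prod_{i\in S}D_i$ over all $k$-element subsets $S$ of the block. Replacing each power $z^k$ by $u_k(D)$ turns $\omega$ and $r$ into statistics $\hat\omega$ and $\hat r$. With the empirical rates $\hat F^\pm$ of the third block, define the \emph{Debiased Count}
\[
\DC=\tfrac12+U\hat r,\qquad U=\CC(\tilde\theta)-\tfrac12\big(\hat F^+(\tilde\theta)+\hat F^-(\tilde\theta)\big).
\]

The extended version may request fresh batches $k=1,2,\dots$ with block sizes $2^k\ell$. The original batch has number $0$. Each batch gives $U_k$, $\hat r_k$ and $\hat\omega_k$, with the same test scores and with its own value of $J$. After batch $k$, toss a coin with success probability $q_k=\min(1,|\hat\omega_k|)$. Put $W_k=\hat\omega_k/q_k$ on success and $W_k=0$ otherwise. Then
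\begin{equation}\label{eq:ext}
\DCe=\tfrac12+\sum_{k\ge0}U_k\hat r_k\prod_{i<k}W_i .
\end{equation}
The computation stops at the first failure. Test labels are never requested.

\paragraph{Learning the weights.}
Fix any learner, and take again a batch and a set of test scores. Keep one member of each pair of the first block, chosen by a fair coin, and let the learner compute $\hat\eta$ from these $\ell$ observations. Let $\check\alpha$ be the Adjusted Count at $\tilde\theta$ with the empirical rates of the first block, clipped to $[0,1]$. If $\tilde\Delta=0$, take $\check\alpha=\frac12$. Let $\check\beta$ be the value of $\beta$ at prevalence $\check\alpha$, and put
\[
g=\phi(\check\beta,\hat\eta),\qquad \check\tau=\check\beta(1-\check\beta)\tilde\Delta^2+N^{-1/2}.
\]
Let $\bar d$ be the mean of $g(X_i^+)-g(X_i^-)$ over the second block. The learned function is
\begin{equation}\label{eq:h}
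h=g/\bar d\quad\text{if }\bar d\ge\check\tau,\qquad h=0\quad\text{otherwise}.
\end{equation}
It always satisfies $0\le h\le\sqrt N$.

\paragraph{Separating the data.}
Split each training class into three parts whose sizes differ by at most one. Split the test set in the same way, uniformly at random. This gives three folds, indexed modulo $3$. Each contains a batch with block size $\ell=\lfloor m/9\rfloor\ge m/18$. Fold $j$ has $m_j^\pm$ training scores and a share $\pi_j$ of the test scores. Its sample means over the positives, the negatives and the test scores are $\hat F^+_j[\cdot]$, $\hat F^-_j[\cdot]$ and $\hat M_j[\cdot]$.

Let $h_j$ be the function \eqref{eq:h} learned on fold $j-1$, and let $\tilde\alpha_j$ be the Debiased Count of fold $j+1$. \emph{Unbiased Sweep} is
\begin{equation}\label{eq:us}
\US=\sum_{j=1}^3\pi_jT_j,\qquad
T_j=\tilde\alpha_j+\hat M_j[h_j]-\tilde\alpha_j\hat F_j^+[h_j]-(1-\tilde\alpha_j)\hat F_j^-[h_j].
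\end{equation}
Its extended version $\USe$ uses $\DCe$ for $\tilde\alpha_j$, with separate fresh batches for the three folds.

This is still an ensemble of Adjusted Counts. If $h_j$ is a step function with jumps $c_i$ at thresholds $\theta_i$, then $T_j$ gives the weight $c_i(\hat F_j^+(\theta_i)-\hat F_j^-(\theta_i))$ to the empirical Adjusted Count at $\theta_i$, and the remaining weight to $\tilde\alpha_j$.

\subsection{The bias and variance of Unbiased Sweep}

We first control the two polynomial statistics, and then the Debiased Count.

\begin{lemma}\label{lem:poly}
Let $D_1,\dots,D_\ell$ be i.i.d.\ with mean $d\in[-1,1]$ and variance at most $\frac12$. Put $\mu=\min(\sqrt\ell,1/|d|)$. Then $E[\hat\omega]=\omega(d)$, $E[\hat r]=r(d)$, and
\[
E[\hat\omega^2]\le2e^{-Jd^2},\qquad E[\hat r^2]\le C\mu^2,\qquad E[(d\hat r-1)^2]\le C\mu^2/\ell .
\]
\end{lemma}

\begin{proof}
Let $p$ be a polynomial of degree at most $\ell/2$, and let $\hat p$ be its statistic. Expanding each product around $d$ gives $\hat p=\sum_k p^{(k)}(d)\,u_k(D-d)/k!$. The terms are orthogonal, those with $k\ge1$ have mean zero, and
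\[
E[u_k(D-d)^2]\le2^{-k}\binom\ell k^{-1}\le k!\,\ell^{-k}\qquad(k\le\ell/2).
\]
Let $\zeta$ be a standard complex normal variable and $w=\zeta/\sqrt\ell$. The powers of $\zeta$ are orthogonal and $E|\zeta|^{2k}=k!$. Therefore
\begin{equation}\label{eq:complex}
E[\hat p]=p(d),\qquad E[\hat p^2]\le E|p(d+w)|^2 .
\end{equation}
For $z=d+w$,
\[
|1-z^2|\le1-d^2+2|d||w|+|w|^2\le\exp(-d^2/2+3|w|^2),
\]
and $3J|w|^2\le|\zeta|^2/4$. Moreover, $|z|\le(1+|\zeta|)/\mu$ and $\sum_{i<J}e^{-id^2/2}\le\min(J,3/d^2)\le3\mu^2$. Hence
\[
|\omega(z)|\le e^{-Jd^2/2}e^{|\zeta|^2/4},\qquad |r(z)|\le3\mu(1+|\zeta|)e^{|\zeta|^2/4}.
\]
Since $|\zeta|^2$ is standard exponential, Eq.~\eqref{eq:complex} gives the first two bounds. The third follows in the same way from $d\,r(z)-1=-w\,r(z)-\omega(z)$ and $e^{-Jd^2}\le e^{1-\ell d^2/12}\le C\mu^2/\ell$.
\end{proof}

\begin{lemma}\label{lem:dc}
Apply the Debiased Count to $n'$ test scores with prevalence $\alpha'$. Put $N'=\min(n',\ell)$ and $x=\ell\Delta^2$.
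\begin{enumerate}
\item[(a)] We have $|E[\DC]-\alpha'|\le Ce^{-cx}$ and $E[(\DC-\alpha')^2]\le C/(N'\Delta^2)$.
\item[(b)] The estimate $\DCe$ has mean $\alpha'$ and finite variance. The variance is at most $C/(N'\Delta^2)$ if $x\ge1/18$. Fresh data are requested with probability at most $Ce^{-cx}$, and the expected number of fresh scores is at most $C\Delta^{-2}e^{-cx}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $\tilde\theta$ and put $d=d(\tilde\theta)$. Then $U$ is independent of $\hat r$, with mean $(\alpha'-\frac12)d$ and variance at most $1/N'$. By Lemma~\ref{lem:poly}, the conditional bias is $(\frac12-\alpha')\omega(d)$. The conditional mean squared error is
\[
V[U]\,E[\hat r^2]+(\alpha'-\tfrac12)^2E[(d\hat r-1)^2]\le C\mu^2/N'.
\]
If both empirical rates of the first block are uniformly within $\Delta/8$ of the true rates, then $|d|\ge\Delta/2$. By the DKW inequality, this fails with probability at most $4e^{-x/32}$. Averaging over $\tilde\theta$ gives
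\begin{equation}\label{eq:omega}
E[\mu^2]\le4/\Delta^2+4\ell e^{-x/32}\le C/\Delta^2,\qquad E[\hat\omega^2]\le Ce^{-x/48}.
\end{equation}
As $E[\omega(d)]=E[\hat\omega]$, both claims follow.

(b) Put $\rho_k=E[\hat\omega_k]\in[0,1]$. Then $E[W_k]=\rho_k$, and Eq.~\eqref{eq:omega} gives
\[
E[W_k^2]\le E|\hat\omega_k|+E[\hat\omega_k^2]\le Ce^{-c2^kx}.
\]
The variables $W_0,\dots,W_{k-1}$ and $U_k\hat r_k$ are independent, because the $W_i$ do not involve the test scores. Applying (a) to each batch, the $L^2$ norms of the terms with $k\ge1$ in Eq.~\eqref{eq:ext} sum to at most
\[
C\big(1+(N'\Delta^2)^{-1/2}\big)\sum_{k\ge1}C^ke^{-c2^kx}<\infty .
\]
If $x\ge1/18$, the last sum is at most $Ce^{-cx}\le C\min(1,x^{-1/2})$. Since $x\ge N'\Delta^2$, the variance bound follows. The series converges in $L^2$, so its mean may be computed term by term:
\[
E[\DCe]-\tfrac12=(\alpha'-\tfrac12)\sum_{k\ge0}(1-\rho_k)\prod_{i<k}\rho_i=\alpha'-\tfrac12 .
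\]
Here the sum telescopes to $1$, because $\rho_k\to0$. Finally, batch $k\ge1$ is requested with probability at most $E|\hat\omega_{k-1}|\le Ce^{-c2^kx}$. The expected number of fresh scores is thus at most $C\Delta^{-2}\sum_{k\ge1}2^kx\,e^{-c2^kx}\le C\Delta^{-2}e^{-cx}$.
\end{proof}

We can now remove the assumption of known distributions from \cite[Theorem 1]{cs}.

\begin{theorem}\label{thm:bias}
For every learner, all $F^+\ne F^-$ and all test labels,
\[
\big|E[\US]-\alpha\big|\le Ce^{-cm\Delta^2},\qquad E[\USe]=\alpha .
\]
The extended version requests fresh training data with probability at most $Ce^{-cm\Delta^2}$. The expected number of fresh scores is at most $C\Delta^{-2}e^{-cm\Delta^2}$. Both versions have finite second moments, which are at most an absolute constant $B_0$ if $N\Delta^2\ge1$.
\end{theorem}

\begin{proof}
Let $\cP$ denote the partition of the test set, and let $\alpha_j$ be the prevalence in fold $j$. Then $\alpha=\sum_j\pi_j\alpha_j$. Given $\cP$, the three folds, each with its own coins and fresh batches, are independent. Put
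\[
L_j[h]=\hat M_j[h]-\alpha_j\hat F_j^+[h]-(1-\alpha_j)\hat F_j^-[h],\qquad
\hat d_j[h]=\hat F_j^+[h]-\hat F_j^-[h].
\]
For fixed $h$, their conditional means are $0$ and $d[h]$, and their conditional variances are at most $C\|h\|^2/N$. Eq.~\eqref{eq:us} becomes
\begin{equation}\label{eq:decomp}
T_j-\alpha_j=L_j[h_j]+(\tilde\alpha_j-\alpha_j)(1-\hat d_j[h_j]).
\end{equation}

Write $E[\tilde\alpha_j\mid\cP]=\alpha_{j+1}+\epsilon_j$. By Lemma~\ref{lem:dc}, $|\epsilon_j|\le Ce^{-cm\Delta^2}$, and $\epsilon_j=0$ for the extended version. Conditional independence gives
\[
E[T_j-\alpha_j]=E\big[(\alpha_{j+1}-\alpha_j+\epsilon_j)(1-d[h_j])\big].
\]
Let $\cH_j$ record the members, scores and coins of fold $j-1$, so that $\cH_j$ determines $h_j$. Given $\cH_j$, the remaining test observations are split uniformly at random. Hence
\begin{equation}\label{eq:sym}
E[\alpha_j\mid\cH_j]=E[\alpha_{j+1}\mid\cH_j],\qquad V[\alpha_j\mid\cH_j]+V[\alpha_{j+1}\mid\cH_j]\le C/N .
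\end{equation}
It follows that $E[T_j-\alpha_j]=E[\epsilon_j(1-d[h_j])]$.

By Eq.~\eqref{eq:h}, $|d[h_j]|\le1+\sqrt N\,|\bar d-d[g]|$, so that $E[d[h_j]^2\mid\cP]\le C$. This proves both statements on the bias. Together with $h_j\le\sqrt N$, it also shows that $L_j[h_j]$ and $1-\hat d_j[h_j]$ have second moments at most $C$ given $\cP$. The other claims now follow from Eq.~\eqref{eq:decomp}, conditional independence and Lemma~\ref{lem:dc}.
\end{proof}

For the variance, fix $\gamma\in(0,\frac12)$ and assume
\begin{equation}\label{eq:bal}
\gamma\le\alpha\le1-\gamma,\qquad \gamma\le m^+/m^-\le1/\gamma,\qquad \Delta\ge\gamma .
\end{equation}
The ratio $n/m$ is unrestricted, and the quantifier does not use $\gamma$. In the rest of this subsection, constants may depend on $\gamma$, and $N\ge N_0(\gamma)$ is sufficiently large. Under Eq.~\eqref{eq:bal}, $a$ and $b$ are of order $1/N$, $\beta$ stays away from $0$ and $1$, and $h^*$ is bounded. Put
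\[
\delta^2=\cR_\ell+1/N .
\]
The next lemma shows that the learned function has an error of order $\delta$, while its normalization is correct on average up to the smaller order $\delta^2$.

\begin{lemma}\label{lem:weights}
Under Eq.~\eqref{eq:bal},
\[
E\|h_j-h^*\|^2\le C\delta^2,\qquad E\big|E[d[h_j]\mid\cP]-1\big|\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
We work on fold $j-1$. Let $\kappa$ be the sum of the largest errors of the two empirical rates of the first block, and let
\[
\kappa'=|\CC(\tilde\theta)-\alpha F^+(\tilde\theta)-(1-\alpha)F^-(\tilde\theta)|.
\]
Apply the DKW inequality to $\kappa$, and Hoeffding's inequality both to $\alpha_{j-1}$ and to $\CC(\tilde\theta)$ given $\cP$ and $\tilde\theta$. This yields $P(\kappa+\kappa'>t)\le Ce^{-cNt^2}$. We have $|\tilde\Delta-\Delta|\le\kappa$ and $|\check\alpha-\alpha|\tilde\Delta\le\kappa+\kappa'$. As $|\check\alpha-\alpha|\le1$, it follows that $|\check\alpha-\alpha|\Delta\le2\kappa+\kappa'$.

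Put $\tau=\beta(1-\beta)\Delta^2\ge c$. For a small constant $c_1$, the event $G_1=\{\kappa+\kappa'\le c_1\}$ implies
\[
\gamma/2\le\check\alpha\le1-\gamma/2,\qquad \tau/2\le\check\tau\le2\tau .
\]
Its complement has probability at most $Ce^{-cN}$. On this range of prevalences, $\beta$ is a Lipschitz function of the prevalence, and $\phi$ is Lipschitz in both arguments. Hence $E\|g-g^*\|^2\le C\delta^2$. Since $d^*\ge4\tau$, Markov's inequality shows that $G_2=\{d[g]\ge3\tau\}$ fails with probability at most $C\delta^2$.

We have $h_j\le2/\tau$ on $G_1$, and $h_j\le\sqrt N$ always. The complement of $G_1\cap G_2$ therefore contributes at most $C\delta^2+CNe^{-cN}\le C\delta^2$ to either claim.

On $G_1\cap G_2$, condition on $\cP$, the test scores, the first block and the coins. Then $\bar d$ has mean $d=d[g]$ and variance at most $1/\ell$. Moreover, $h_j=\psi(\bar d)g$, where $\psi(y)=\I\{y\ge\check\tau\}/y$. The function $\psi$ is bounded by $2/\tau$ and equals $1/y$ for $|y-d|\le\tau$. Thus, for all $y\in[-1,1]$,
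\[
|\psi(y)-1/d|\le C|y-d|,\qquad |\psi(y)-1/d+(y-d)/d^2|\le C(y-d)^2 .
\]
The first inequality gives $\|h_j-h^*\|\le C|\bar d-d|+C\|g-g^*\|$. The second shows that $d[h_j]=d\,\psi(\bar d)$ has conditional mean $1+O(1/\ell)$. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:var}
Under Eq.~\eqref{eq:bal}, for every learner and for both $\hat\alpha=\US$ and $\hat\alpha=\USe$,
\[
\big|E[(\hat\alpha-\alpha)^2]-v^*\big|\le C\left(\frac{\cR_{\lfloor m/9\rfloor}}N+\frac1{N^2}\right),
\]
where $v^*$ is given by Eq.~\eqref{eq:vstar}. The same bound holds with $V[\hat\alpha]$ in place of the mean squared error.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:decomp}, $\hat\alpha-\alpha=L+\sum_j\pi_j(Y_j+Z_j)$, where
\[
L=\sum_i\pi_iL_i[h^*],\qquad Y_j=L_j[h_j-h^*],\qquad Z_j=(\tilde\alpha_j-\alpha_j)(1-\hat d_j[h_j]).
\]

\emph{The main term.} For fixed $h$ and $h'$, we have $\pi_jE[L_j[h]L_j[h']\mid\cP]=a_j\sigma_+(h,h')+b_j\sigma_-(h,h')$, where
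\[
a_j=\frac{\alpha_j}n+\frac{\pi_j\alpha_j^2}{m_j^+},\qquad b_j=\frac{1-\alpha_j}n+\frac{\pi_j(1-\alpha_j)^2}{m_j^-}.
\]
Here $\pi_j/m_j^\pm=(1+O(1/N))/m^\pm$, $E[\alpha_j]=\alpha$ and $V[\alpha_j]\le C/N$. Consequently,
\begin{equation}\label{eq:aj}
E[a_j]=a+O(N^{-2}),\qquad E[(a_j-a)^2]\le CN^{-3},
\end{equation}
and likewise for $b_j$. Thus $E[L^2]=v^*+O(N^{-2})$.

\emph{The squared remainders.} Lemma~\ref{lem:weights} gives $E[Y_j^2]\le C\delta^2/N$. By Lemma~\ref{lem:dc} and $d[h^*]=1$,
\[
E[Z_j^2\mid\cP,\cH_j]\le C\big(N^{-1}+(\alpha_{j+1}-\alpha_j)^2\big)\big(N^{-1}+\|h_j-h^*\|^2\big).
\]
Eq.~\eqref{eq:sym} and Lemma~\ref{lem:weights} then give $E[Z_j^2]\le C\delta^2/N$.

\emph{The cross term with $Y_j$.} Given $\cP$ and the other two folds, $Y_j$ has mean zero. Hence only the term $i=j$ of $L$ contributes. By Eqs.~\eqref{eq:aj} and \eqref{eq:normal} and Lemma~\ref{lem:weights},
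\begin{align*}
E[LY_j]&=E[v(h^*,h_j-h^*)]+O(N^{-3/2}\delta)\\
&=v^*E\big[d[h_j]-1\big]+O(N^{-3/2}\delta)=O(\delta^2/N).
\end{align*}

\emph{The cross term with $Z_j$.} For $i=j+1$, conditional independence gives
\[
E\big[L_{j+1}[h^*]Z_j\mid\cP\big]=E\big[L_{j+1}[h^*](\tilde\alpha_j-\alpha_{j+1})\mid\cP\big]\;E\big[1-d[h_j]\mid\cP\big].
\]
The first factor is $O(1/N)$ by Cauchy--Schwarz and Lemma~\ref{lem:dc}. The second has mean absolute value $O(\delta^2)$ by Lemma~\ref{lem:weights}.

For the other two terms of $L$,
\[
E\big[(\pi_{j-1}L_{j-1}[h^*]+\pi_jL_j[h^*])Z_j\mid\cP,\cH_j\big]=(\alpha_{j+1}-\alpha_j+\epsilon_j)\,\Xi,
\]
where
\[
\Xi=\pi_{j-1}L_{j-1}[h^*](1-d[h_j])+\pi_j\left(\frac{\alpha_j\sigma_+(h^*,h_j)}{m_j^+}-\frac{(1-\alpha_j)\sigma_-(h^*,h_j)}{m_j^-}\right).
\]
We can write $\Xi=\Xi_0+\alpha_j\Xi_1$, where $\Xi_0$ and $\Xi_1$ are determined by $\cH_j$, $E|\Xi_0|\le C$ and $E|\Xi_1|\le C/N$. By Eq.~\eqref{eq:sym}, the variable $\alpha_{j+1}-\alpha_j$ has mean zero given $\cH_j$, and its product with $\alpha_j$ has conditional mean $O(1/N)$. Since $\epsilon_j$ is exponentially small, these two terms contribute $O(N^{-2})$.

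Adding all terms gives $E[(\hat\alpha-\alpha)^2]=v^*+O(\delta^2/N)$. The squared bias is $O(N^{-2})$ by Theorem~\ref{thm:bias}, which proves the statement on the variance.
\end{proof}

\subsection{Optimal bias and optimal variance}

We call a possibly randomized quantifier \emph{fixed-size} if it never requests further data. The next theorem shows that the theorem on unbiasedness in \cite{cs} cannot extend literally to any such quantifier, and that both exponents in Theorem~\ref{thm:bias} have the right order. Its first claim uses the classical observation that expectations under binomial sampling are polynomials.

\begin{theorem}\label{thm:lowbias}
Let $0<\Delta_0\le\frac14$ and $B\ge1$. Consider all test labels and all pairs $(F^+,F^-)$ with $\Delta\ge\Delta_0$.
\begin{enumerate}
\item[(a)] No fixed-size quantifier $T$ is unbiased on this class. If $E[T^2]\le B$ on the class, then the supremum of its absolute bias is at least $cB^{-3/2}e^{-Cm\Delta_0^2}$.
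\item[(b)] If $T$ is unbiased with $E[T^2]\le B$ on the class, then the supremum of its probability of requesting further data is at least $cB^{-4}e^{-Cm\Delta_0^2}$.
\end{enumerate}
The constants are absolute. In particular, they do not depend on $n$.
\end{theorem}

\begin{proof}
(a) We may assume $m=m^+$. Otherwise, exchange the classes and use $1-T$, whose second moment is at most $4B$. Let $p_z$ be the density equal to $\frac12-z$ on $[0,1)$ and to $\frac12+z$ on $[1,2]$. For $t\in[1,2]$, give the negatives the density $p_0$ and the positives the density $p_{t\Delta_0}$, so that $\Delta=t\Delta_0$. Let the test labels be independent and positive with probability $1/t$. The test scores then have density $p_{\Delta_0}$ for every $t$. Consequently,
\[
e(t)=E_t[T]=E_1\Big[T\prod_{i=1}^m\frac{p_{t\Delta_0}(X_i^+)}{p_{\Delta_0}(X_i^+)}\Big]
\]
is a polynomial in $t$. Let $\epsilon$ be the supremum of the absolute bias. The polynomial $Q(t)=t\,e(t)-1$ satisfies $|Q|\le2\epsilon$ on $[1,2]$, while $Q(0)=-1$. Hence $\epsilon>0$.

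Now assume the moment bound and put $x=m\Delta_0^2$. For complex $t$, Cauchy--Schwarz gives
\[
|e(t)|\le\sqrt B\left(1+\frac{\Delta_0^2|t-1|^2}{1/4-\Delta_0^2}\right)^{m/2}\le\sqrt B\,\exp(3x|t-1|^2).
\]
Thus $|Q|\le K=14\sqrt B\exp(432x)$ on the circle $|t-1|=12$. By Cauchy's estimates, the Taylor polynomial of $Q$ of degree $k$ at $1$ has error at most $12^{-k}K$ on $[0,2]$. By the extremal property of Chebyshev polynomials, a polynomial of degree $k$ that is bounded by $1$ on $[1,2]$ is bounded by $(3+\sqrt8)^k\le6^k$ at $0$. Therefore
\[
1\le12^{-k}K+6^k(2\epsilon+12^{-k}K)\le2\cdot6^k\epsilon+2^{1-k}K .
\]
Choosing $k=\lceil\log_2(4K)\rceil$ gives $\epsilon\ge6^{-k}/4\ge(8K)^{-3}/4$.

(b) Suppose that further data are requested with probability at most $q$ on the class. Return $0$ whenever this happens. The result is a fixed-size quantifier with absolute bias at most $\sqrt{Bq}$ and second moment at most $B$, to which (a) applies.
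\end{proof}

We next prove a converse to Theorem~\ref{thm:var}. The idea is that the response of a good quantifier to a single test score reveals $h^*$, and hence $\eta$.

Let $n$, $m^+$ and $m^-$ lie in $[N,N/\gamma]$. Call a fixed-size quantifier \emph{nearly unbiased} if its absolute bias is at most $N^{-4}$ and its second moment is at most $B$, for all test labels and all pairs with $\Delta\ge\gamma$. For $B\ge B_0$ and large $N$, this includes $\US$. Fix $\alpha_0\in[\gamma,1-\gamma]$, and draw the test labels independently, each positive with probability $\alpha_0$. The average excess mean squared error of $T$ is
\[
\mathcal E(T)=E\big[(T-\alpha)^2-v^*(\alpha)\big],
\]
where $\alpha$ is the realized prevalence and $v^*(\alpha)$ is the corresponding bound.

\begin{theorem}\label{thm:converse}
Let $N\ge N_0$ and $k=\lceil16N/\gamma\rceil$. For every nearly unbiased quantifier $T$ there is a learner such that, at every pair $(F^+,F^-)$ with $\Delta\ge2\gamma$,
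\[
\mathcal E(T)\ge c\,\frac{\cR_k}N-\frac C{N^2}.
\]
The constants $c$, $C$ and $N_0$ depend only on $\gamma$ and $B$.
\end{theorem}

\begin{proof}
Throughout the proof, $\beta$, $g^*$, $h^*$ and $v^*$ refer to the prevalence $\alpha_0$. The test scores are i.i.d.\ from $M=\alpha_0F^++(1-\alpha_0)F^-$, with density $f_M$. Using means over the full samples, put
\[
L=\hat M[h^*]-\alpha_0\hat F^+[h^*]-(1-\alpha_0)\hat F^-[h^*].
\]
This variable has mean zero and variance $\nu=v^*+\alpha_0(1-\alpha_0)/n$.

\emph{Step 1: $T$ is close to $L$.} For $t=N^{-2}$, perturb the model to
\[
f_t^+=f^+\Big(1-\frac{t\alpha_0h_+^*}{m^+}\Big),\qquad
f_t^-=f^-\Big(1-\frac{t(1-\alpha_0)h_-^*}{m^-}\Big),\qquad \alpha_t=\alpha_0+t\nu .
\]
For large $N$, these are densities at Kolmogorov distance at least $\gamma$. By Eq.~\eqref{eq:normal}, the coefficient of $t$ in the new test density $\alpha_tf_t^++(1-\alpha_t)f_t^-$ is
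\[
\frac{\alpha_0f^+h_+^*+(1-\alpha_0)f^-h_-^*+\alpha_0(1-\alpha_0)(f^+-f^-)}n=\frac{f_M\,(h^*-M[h^*])}n .
\]
The coefficient of $t^2$ is $O(N^{-2})f_M$. The likelihood ratio of all scores is a product of $O(N)$ factors of size $1+O(t/N)$, and it equals $1+tL+O(t^2)$ uniformly. Comparing the means of $T$ in the two models gives
\[
t\nu+O(N^{-4})=tE[TL]+O(t^2).
\]
Hence $E[TL]=\nu+O(N^{-2})$, and $V[T-L]=V[T]-\nu+O(N^{-2})$.

The bound on the bias also gives
\[
V[T]\le E[(T-\alpha_0)^2]=E[(T-\alpha)^2]+\alpha_0(1-\alpha_0)/n+O(N^{-4}).
\]
Using $h^*$ as a candidate in the infimum $v^*(\alpha)$ shows that $E[v^*(\alpha)]\le v^*+O(N^{-2})$. Thus $\Gamma=T-E[T]-L$ satisfies
\begin{equation}\label{eq:gamma}
E[\Gamma^2]\le\mathcal E(T)+CN^{-2}.
\end{equation}
We now average $T$ over its internal randomization and over all orderings of the test scores. This leaves $L$ unchanged and does not increase $E[\Gamma^2]$.

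\emph{Step 2: recovering $h^*$.} Take a training set and $2n-2$ scores $X_1,\dots,X_{2n-2}$ from $M$. Let $H(x)$ be $n$ times the average of $T$ over all test sets that consist of $x$ and $n-1$ of these scores. The term $L$ contributes $h^*(x)$ to $H(x)$, apart from terms that do not depend on $x$.

Given the training set, take the Hoeffding decomposition \cite{hoeffding48} of $\Gamma$ in the test scores,
\[
\Gamma=\sum_{S\subseteq\{1,\dots,n\}}\Gamma_{|S|}(X_S).
\]
Each $\Gamma_s$ is symmetric and has mean zero in each of its $s$ arguments. With $w_s=E[\Gamma_s^2]$, orthogonality gives $E[\Gamma^2]=\sum_s\binom nsw_s$. A given set of $s-1$ scores belongs to a fraction
\[
\lambda_s=\binom{n-1}{s-1}\Big/\binom{2n-2}{s-1}\le2^{1-s}
\]
of the averaged test sets. Therefore $H(x)=h^*(x)+\xi+\Lambda(x)$, where $\xi$ does not depend on $x$ and
\[
\Lambda(x)=n\sum_{s=1}^n\lambda_s\sum_{S\subseteq\{1,\dots,2n-2\},\,|S|=s-1}\Gamma_s(x,X_S).
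\]
For $x$ drawn from $M$, the summands are again orthogonal. Since $s2^{1-s}\le1$,
\begin{equation}\label{eq:lambda}
E\int\Lambda^2\,dM=n^2\sum_{s\ge1}\lambda_s\binom{n-1}{s-1}w_s
=n\sum_{s\ge1}s\lambda_s\binom nsw_s\le nE[\Gamma^2].
\end{equation}

\emph{Step 3: recovering $\eta$.} By Lemma~\ref{lem:opt}, $0\le h^*\le K$ for a known constant $K=K(\gamma)$. Draw one more score $X'$ from $M$. Let $H_1$ be $H-H(X')$ clipped to $[-K,K]$, and put $h_1=h^*-h^*(X')$. Eq.~\eqref{eq:lambda} and $M\ge\gamma(F^++F^-)$ give $E\|H_1-h_1\|^2\le CnE[\Gamma^2]$.

Under $M_\beta=\beta F^++(1-\beta)F^-$, the function $g^*$ has mean $\beta$ and variance $\beta(1-\beta)d^*$. Hence $h_1$ has variance $s_\beta=\beta(1-\beta)/d^*\ge\beta(1-\beta)$, and
\[
g^*=\beta+\beta(1-\beta)\,\frac{h_1-M_\beta[h_1]}{s_\beta},\qquad \eta=\phi(1-\beta,g^*).
\]
In the first formula, replace $h_1$ by $H_1$ and estimate its mean and variance from $N$ fresh pairs. Raise the estimated variance to $\beta(1-\beta)$ if it is smaller. Clip the resulting function to $[0,1]$ and apply $\phi(1-\beta,\cdot)$. All functions involved are bounded and all these operations are Lipschitz. The outcome $\hat\eta$ therefore satisfies
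\[
E\|\hat\eta-\eta\|^2\le C\big(nE[\Gamma^2]+1/N\big).
\]

Scores from $M$ can be generated from labelled scores by tossing coins. The construction thus needs at most $4N/\gamma$ scores per class, and it does not use $F^\pm$. A balanced sample of size $k$ supplies these scores, except with probability $O(e^{-cN})$, in which case we return $\hat\eta=\frac12$. Eq.~\eqref{eq:gamma} completes the proof.
\end{proof}

Theorem~\ref{thm:converse} also covers exactly unbiased quantifiers with second moment at most $B$ that request further data with probability at most $N^{-9}$, such as $\USe$. Indeed, for large $N$, returning $0$ upon a request gives a nearly unbiased quantifier and adds at most $N^{-9}$ to the mean squared error.

\section{Three Settings}

The simulation studies in \cite{cs} move from known distributions to fitted normal distributions and then to more complex ones. We follow the same order with analytic results. Throughout, Eq.~\eqref{eq:bal} is assumed and $N\to\infty$.

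\subsection{Known distributions}

\begin{corollary}\label{cor:known}
If $F^\pm$ are known, there is an exactly unbiased quantifier with variance $v_\infty^*+O(n^{-2})$. For every cut-off $p^\Delta$, this variance equals
\[
V[\CS]-v_\infty(h_{\mathrm{CS}}-h^*)+O(n^{-2}),
\]
where $h^*$ minimizes $v_\infty$. For fixed normal distributions, prevalence and cut-off, the subtracted term is a positive constant divided by $n$.
\end{corollary}

\begin{proof}
Simulate $m^\pm=n^2$ training scores and any fresh batches, and use $\USe$ with $\hat\eta=\eta$. Since $v_\infty\le v\le(1+1/n)v_\infty$, the first two claims follow from Theorems~\ref{thm:bias} and \ref{thm:var} and Lemma~\ref{lem:opt}. For normal distributions, $h^*$ is real-analytic and not constant, whereas $h_{\mathrm{CS}}$ is constant below $\theta_l$. Their difference thus has positive variance in both classes.
\end{proof}

The optimized cut-off of \cite{cs} does not depend on $n$, so the strict improvement applies to it as well.

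\subsection{Fitted normal distributions}

\begin{corollary}\label{cor:normal}
Let the learner fit a normal distribution to each class and return the implied class probability. Then $\USe$ is unbiased and has variance $O(1/N)$, whether or not the scores are normal. For fixed normal distributions, its variance is $v^*+O(N^{-2})$.
\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{thm:bias} and \ref{thm:var}, because $\cR_k\le1$. For normal scores, the fitted parameters lie in a small fixed neighbourhood of the true ones with probability $1-O(1/k)$, and their mean squared error on that event is $O(1/k)$. In this neighbourhood, the gradient of the class probability at $x$ with respect to the parameters is $O(1+x^2)$. Hence $\cR_k=O(1/k)$.
\end{proof}

\subsection{Arbitrary distributions and monotone likelihood ratios}

We use two known results on regression with responses in $\{0,1\}$. First, the histogram estimate with bin width $k^{-1/3}$ has $\cR_k\to0$ for every distribution \cite[Chapter 4]{gyorfi}. Second, if $\eta$ is non-decreasing, then isotonic regression, that is, least squares over non-decreasing functions with values in $[0,1]$, has $\cR_k\le Ck^{-2/3}$ for every distribution of the scores. The latter is the risk bound for bounded least squares \cite[Chapter 19]{gyorfi}, applied with the entropy bound $C/\varepsilon$ for monotone functions \cite[Theorem 2.7.5]{vdvw}.

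Let $\mathcal M$ be the class of pairs with $\Delta\ge\frac14$ for which $\eta$ is non-decreasing, so that higher scores indicate the positive class.

\begin{corollary}\label{cor:np}
\begin{enumerate}
\item[(a)] With the histogram learner, $\USe$ is unbiased and has variance $v^*+o(1/N)$ at every fixed pair $F^+\neq F^-$.
\item[(b)] Let $n=m^+=m^-=N$, $\gamma=\frac18$ and $B\ge B_0$. For large $N$,
\[
cN^{-5/3}\le\inf_T\ \sup_{\mathcal M}\ \max_{1/4\le\alpha\le3/4}\Big(E[(T-\alpha)^2]-v^*\Big)\le CN^{-5/3}.
\]
The infimum is over nearly unbiased quantifiers, the maximum is over test labels, and the constants depend only on $B$. With isotonic regression, both $\US$ and $\USe$ satisfy the upper bound.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the upper bound follow from Theorems~\ref{thm:bias} and \ref{thm:var}.

For the lower bound, we recall why every learner has $\sup_{\mathcal M}\cR_k\ge ck^{-2/3}$. Split $[0,1]$ into an even number $K$ of equal intervals. For $s\in\{-1,1\}^K$, put
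\[
\eta_s(x)=\frac14+\frac x2+\frac{s_i\sin(2\pi Kx)}{40K}\qquad\text{on the $i$-th interval}.
\]
This function increases from $\frac14$ to $\frac34$. The densities $2\eta_s$ and $2(1-\eta_s)$ form a pair in $\mathcal M$, because $d(\frac12)=\frac14$, and their balanced mixture is uniform. Changing one sign changes $\eta_s$ by a squared distance of order $K^{-3}$. The corresponding Kullback--Leibler divergence between the laws of $k$ labelled scores is $O(kK^{-3})$. For $K$ of order $k^{1/3}$, Assouad's lemma \cite[Section 2.7]{tsybakov} gives a maximal risk of at least $cK\cdot K^{-3}\ge ck^{-2/3}$.

Theorem~\ref{thm:converse} with $\alpha_0=\frac12$ now gives $\sup_{\mathcal M}\mathcal E(T)\ge cN^{-5/3}$. Test labels with $\alpha\notin[\frac14,\frac34]$ have probability at most $2e^{-N/8}$ and contribute at most $Ce^{-N/8}$ to $\mathcal E(T)$. This proves the lower bound.
\end{proof}

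\section{Discussion}

We have extended the bias and variance theorems for Continuous Sweep from known to arbitrary unknown class distributions, while lowering the variance to the efficiency bound. Estimating the distributions has two costs beyond the terms $1/m^\pm$ in that bound, and we determined the order of both. The first is a bias, or a probability of needing further training data, with an exponent of order $m\Delta^2$. The second is an excess variance of the order of the excess Brier score divided by $N$. Theorems~\ref{thm:var} and \ref{thm:converse} hold pair by pair, so they transfer learning rates for other classes of distributions in the same way as for $\mathcal M$.

The results have several limits. The constants are not optimized, and we have run no simulations, so we make no claim about performance in small samples. Like Continuous Sweep, Unbiased Sweep can return values outside $[0,1]$. Clipping does not increase the mean squared error, but it reintroduces bias. The variance bounds require a prevalence away from $0$ and $1$, whereas Theorem~\ref{thm:bias} does not. Finally, Theorem~\ref{thm:converse} concerns quantifiers that are nearly unbiased over a nonparametric class. A quantifier that relies on a correctly specified parametric model can have a smaller variance. The second-order behaviour for rare classes and for more than two classes remains to be determined.

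\end{document}
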